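\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\UCal}{\mathsf{UCal}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{U-Calibrated Play: What Is a Known Agent Guaranteed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

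\begin{abstract}
An agent who best responds to calibrated forecasts has no swap regret, and this essentially characterizes the joint frequencies of her actions and the outcomes. An agent who best responds to U-calibrated forecasts has no external regret. We ask how far this second guarantee can be strengthened, by studying the compact convex set of frequencies that U-calibrated forecasts can induce.

For binary outcomes we determine the set exactly: it is a polytope with two inequalities for each of the agent's thresholds. Beyond that case there is no such answer. With three outcomes the set need not be semialgebraic. With more outcomes it is \emph{universal}: for each $n$ there is one finite agent whose set has, as affine slices, all subsets of $[-1,1]^n$ defined by a computably enumerable list of linear inequalities. Membership is undecidable for a fixed agent with $72$ outcomes. Finally, given $T$ rounds of actions and outcomes, it is NP-hard to tell whether they can be explained by forecasts with zero U-calibration error or only by forecasts with error at least $T/19$.
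\end{abstract}

\section{Introduction}

A farmer subscribes to a weather service, and each morning she does whatever is best if the forecast is right. She keeps a diary of what she did and what the weather turned out to be. Suppose the service has promised forecasts of a certain quality. What does the promise say about the diary? Could someone who reads only the diary tell whether the promise might have been kept?

Summarize the diary by a table $Y$, where $Y(a,x)$ is the fraction of days with action $a$ and outcome $x$, and let $u(a,x)$ be the farmer's utility. If the promise is \emph{calibration}, the work of \citet{fv} answers both questions. In the long run the table has no swap regret:
\begin{equation}\label{eq:swap}
\sum_x Y(a,x)\bigl(u(a',x)-u(a,x)\bigr)\le 0\qquad\text{for all actions }a,a'.
\end{equation}
Conversely, a table satisfying \eqref{eq:swap} arises from calibrated forecasts, provided each action it uses is the unique best response to some forecast. (On the days assigned to $a$, forecast a small perturbation of the normalized row $Y(a,\cdot)$.) So this guarantee cannot be improved, and it is easy to check.

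\citet{klst} proposed a cheaper promise. The \emph{U-calibration error} of a sequence of forecasts is its largest regret under any bounded proper scoring rule. They show that this error can be computed in polynomial time, that it can be kept to $O(\sqrt T)$ for binary outcomes, and that it is sublinear exactly when all agents have sublinear external regret. They also show that calibration plays the corresponding role for swap regret.

These equivalences quantify over all agents at once. For one particular agent, external regret is only part of the guarantee, since her behavior is also constrained by what the forecasts owe to everyone else. The strongest true statement about her limiting table is that it lies in the set $\cU(u)$ of tables that U-calibrated forecasts can induce. This set is compact and convex. Under the proviso above, it lies between two simple polytopes: the tables with no swap regret and the tables with no external regret. It is natural to expect that it is a third such polytope, defined by some intermediate notion of regret. We show that this is true for two outcomes and fails badly for more.

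\begin{enumerate}
\item \textbf{Two outcomes: the exact guarantee.} For an agent with $m$ actions, the external regret guarantee can be strengthened to $2(m-1)$ explicit linear inequalities, and no further (Theorem~\ref{thm:binary}).

\item \textbf{Three outcomes: no finite description.} There is an agent with three outcomes and seven actions for which $\cU(u)$ is not semialgebraic (Theorem~\ref{thm:three}). Every finite list of regret inequalities, even polynomial ones, misses part of what this agent is guaranteed.

\item \textbf{Many outcomes: universality.} For each $n$ there is a single agent such that every subset of $[-1,1]^n$ cut out by a computably enumerable list of linear inequalities is an affine slice of $\cU(u)$ (Theorem~\ref{thm:universal}). This is our main result. The same construction gives a fixed agent with $72$ outcomes for which no algorithm decides whether a rational table lies in $\cU(u)$ (Corollary~\ref{cor:undecidable}).

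\item \textbf{Approximation is hard too.} The polynomial-time algorithm of \citet{klst} needs to see the forecasts. Given only the agent, her actions and the outcomes, it is NP-hard to distinguish a least possible error of $0$ from one of at least $T/19$ (Theorem~\ref{thm:np}).
\end{enumerate}

All of these results hold for every way of breaking ties. The proofs share one mechanism. Forecasts are U-calibrated if they are the empirical averages of data sets that are repeatedly extended and merged. An agent's best-response regions can impose linear relations on the successive averages, and a second agent can be built to suffer regret unless the whole history needed to satisfy these relations exists. One finite table can therefore assert the existence of an infinite branching computation.

\subsection{Related Work}

Work following \citet{klst} has mostly concerned rates. \citet{lss} found the optimal multiclass pseudo-U-calibration rate, and \citet{flms} study forecasters that also achieve faster rates for smooth losses. The link between calibration and swap regret for all agents is developed by \citet{hw} and \citet{fh}. To our knowledge the set $\cU(u)$ has not been characterized in any of this work. The closest results are the theorem of \citet{fv} described above and its counterpart in revealed preference theory \citep{cm}.

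\citet[Theorem 20]{klst} prove that, with four or more outcomes, no smoothly parameterized finite-dimensional family generates all proper scoring rules; see also \citet{johansen} on extremal convex functions. That is a statement about an infinite-dimensional cone. It leaves open whether the consequences for any one finite agent can be finitely described.

Limiting tables have been studied for specific learning algorithms. \citet{dss} describe play against mean-based learners by a control problem, and the spiral in Section~\ref{sec:three} is modeled on their self-similar trajectories. \citet{acs} study the set of all limiting tables of a given algorithm. \citet{add}, \citet{adr} and \citet{sv} prove hardness results for an opponent who optimizes against a specified learner. In our problem there is no opponent's payoff and no specified algorithm: the table is given, and we ask whether any forecasts explain it.

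Our universality theorem is in the spirit of the one for Nash equilibria \citep{datta}, although sets of Nash equilibria are always semialgebraic. A similar undecidability phenomenon for a fixed convex set is known for quantum correlations \citep{fms}. We borrow the be-the-leader argument \citep{kv}, the use of probabilistic automata in undecidability proofs \citep{mhc}, and the encoding of polynomials by matrix products (e.g., \citealp{bell}).

\section{Model and Preliminaries}

\subsection{Forecasts, agents and tables}

There are $K$ outcomes, and a forecast is a point of the simplex $\Delta_K$. For a scoring rule $\ell:\Delta_K\times[K]\to[-1,1]$ and a vector $y\in\R^K_{\ge0}$, write $\ell(p;y)=\sum_x y(x)\ell(p,x)$ and $|y|=\sum_x y(x)$. The rule is \emph{proper} if $p=y/|y|$ minimizes $\ell(p;y)$ for every $y\neq0$. A \emph{transcript} $(\bp,\bx)$ consists of $T$ forecasts and $T$ outcomes. With $\beta$ the empirical distribution of the outcomes, define
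\[
\Reg_\ell(\bp,\bx)=\sum_{t=1}^T\bigl(\ell(p_t,x_t)-\ell(\beta,x_t)\bigr),
\qquad
\UCal(\bp,\bx)=\sup_{\ell\text{ proper}}\Reg_\ell(\bp,\bx).
\]
We have $0\le\UCal\le2T$. Since $\beta$ is the best fixed forecast, $\UCal$ is subadditive under concatenation of transcripts.

An \emph{agent} $u$ has a finite action set $\cA$ and utility vectors $u_a=u(a,\cdot)\in\R^K$. Given a forecast $p$, she plays an action $a(p)$ maximizing $\ip{u_a}{p}$, with ties broken by any fixed function of $p$. Only her best responses matter, so her utilities can always be rescaled into $[-1,1]$. A \emph{table} is a probability distribution on $\cA\times[K]$, and we also write $\beta$ for its outcome marginal. The table of a transcript is the empirical distribution of the pairs $(a(p_t),x_t)$.

\begin{definition}
A table $Y$ belongs to $\cU(u)$ if for every $\eps>0$ there is a transcript, of some length $T$, that has $\UCal\le\eps T$ and whose table is within $\ell_1$ distance $\eps$ of $Y$.
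\end{definition}

The set $\cU(u)$ is closed by definition and convex by subadditivity.

\begin{remark}
Requiring the forecasts to come from an online algorithm would not change the set. Given $Y\in\cU(u)$ and a horizon $T$, take a transcript as in the definition with $\eps=o(1)$ and length $o(T)$. Replay it cyclically for as long as the outcomes agree with it, and switch to a calibrated procedure if they ever disagree. By subadditivity and \citet[Theorem 16]{klst}, the expected U-calibration error is $o(T)$ on every outcome sequence. On the replayed sequence the tables converge to $Y$.
\end{remark}

\subsection{Constructing U-calibrated forecasts}

Our source of tables in $\cU(u)$ is a branching version of the be-the-leader lemma. Consider a finite rooted forest in which each node $w$ carries a nonzero vector $v_w\in\R^K_{\ge0}$ of outcome counts. Let $y_w$ be the sum of these vectors over $w$ and its descendants, and let $p_w=y_w/|y_w|$.

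\begin{lemma}\label{lem:forest}
The table obtained by normalizing the rows $\sum_{w:\,a(p_w)=a}v_w$ to total mass one belongs to $\cU(u)$. If all $v_w$ are integral, then the transcript that has, for each $w$ and $x$, exactly $v_w(x)$ rounds with forecast $p_w$ and outcome $x$ satisfies $\UCal=0$.
\end{lemma}

\begin{proof}
Fix a proper $\ell$ and put $L(y)=\min_p\ell(p;y)$. This function is superadditive. With $c$ ranging over the children of $w$,
\[
\ell(p_w;v_w)=L(y_w)-\sum_c\ell(p_w;y_c)\le L(y_w)-\sum_cL(y_c).
\]
Summing over $w$ bounds the total loss by $\sum_{\text{roots }r}L(y_r)\le L(\sum_wv_w)$, which is the loss of the best fixed forecast. This proves the second claim. For the first, use $\lfloor\lambda v_w(x)\rfloor$ rounds with the same forecasts and let $\lambda\to\infty$. Rounding changes the regret by at most $2K$ times the number of nodes, uniformly in $\ell$.
\end{proof}

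\subsection{Constructing agents and excluding tables}

We specify our agents by a set of \emph{main actions} $s$ with utility vectors $u_s$, a margin $\kappa>0$, and for each $s$ a finite list of \emph{guards}. A guard is a linear inequality in $p$. Using $|p|=1$ and rescaling, write it as $\ip{\gamma}{p}\le0$ with $\|\gamma\|_\infty\le\kappa/2$. For each guard $\gamma$ of $s$, the agent has one further action, with utility vector $u_s+\gamma$.

\begin{lemma}\label{lem:guards}
If $a(p)$ is a main action, then $p$ satisfies all its guards. If $p$ satisfies the guards of $s$ strictly and $\ip{u_s-u_{s'}}{p}\ge\kappa$ for all main actions $s'\ne s$, then $s$ is the unique best response to $p$.
\end{lemma}

\begin{proof}
The action $u_s+\gamma$ is strictly better than $s$ when its guard is violated, and strictly worse when its guard holds strictly. An action $u_{s'}+\gamma$ improves on $s'$ by at most $\kappa/2$.
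\end{proof}

In each construction we declare some pairs of a main action and an outcome to be \emph{legal}. A table is legal if it is supported on these pairs. To exclude a table from $\cU(u)$ we use a second agent, the \emph{witness}, given by a finite set $H\subset\R^K$ of utility vectors. Write $\Phi(y)=\max_{h\in H}\ip{h}{y}$, and let $B>0$ bound $\|h\|_\infty$ on $H$.

\begin{lemma}\label{lem:witness}
Suppose there are numbers $c_s$ with the following property: whenever $a(p)=s$ is a main action, some $h\in H$ attaining $\Phi(p)$ has $h(x)\le c_s$ for all $x$ with $(s,x)$ legal. Then the table $Y$ of any transcript satisfies
\[
\Phi(\beta)\le\sum_{(s,x)\text{ legal}}c_sY(s,x)+B\cdot Y(\text{illegal pairs})+B\cdot\frac{\UCal}{T}.
\]
Every $Y\in\cU(u)$ satisfies the same inequality without the last term.
\end{lemma}

\begin{proof}
For each $p$ choose a maximizer $h_p$, as in the hypothesis when $a(p)$ is a main action. Then $\ell(p,x)=-h_p(x)/B$ is a bounded proper scoring rule, and $B\Reg_\ell=T\Phi(\beta)-\sum_th_{p_t}(x_t)$. Bound $h_{p_t}(x_t)$ by $c_{a(p_t)}$ in legal rounds and by $B$ in the others. The last claim follows by taking limits.
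\end{proof}

\section{Two outcomes versus three}

\subsection{The exact guarantee for binary outcomes}

Let the outcomes be $0$ and $1$, and identify a forecast with the probability of $1$. Assume that each action is the unique best response to some forecast. We can then number the actions so that $a\in[m]$ is the unique best response on $(\tau_{a-1},\tau_a)$, where $0=\tau_0<\dots<\tau_m=1$. The next theorem says that only the V-shaped scoring rules centered at the agent's own thresholds constrain her table.

\begin{theorem}\label{thm:binary}
A table $Y$ belongs to $\cU(u)$ if and only if, for $1\le a<m$,
\begin{equation}\label{eq:binary}
\sum_{b\le a}\sum_xY(b,x)(x-\tau_a)\;\le\;0\;\le\;\sum_{b>a}\sum_xY(b,x)(x-\tau_a).
\end{equation}
\end{theorem}

\begin{proof}
Consider the proper rule whose loss is $\tau_a-x$ when the agent's action exceeds $a$, and $0$ otherwise. Its regrets against the fixed forecasts $1$ and $0$ are $T$ times the left side of \eqref{eq:binary} and $-T$ times the right side. This proves necessity.

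Conversely, suppose $Y$ satisfies \eqref{eq:binary}, and let $2\eps<\min_a(\tau_a-\tau_{a-1})$. Take a sequence of pairs $(a,x)$ whose frequencies are within $\eps$ of $Y$. Forecast $\tau_a-\eps$ in the rounds $(a,1)$ and $\tau_{a-1}+\eps$ in the rounds $(a,0)$, so that the agent plays as prescribed. By \citet[Theorem 8 and Remark 3]{klst}, $\UCal$ is at most twice the supremum, over $\tau\in[0,1]$ different from all forecasts, of the V-shaped regret
\[
2\max\Bigl\{\sum_{t:\,p_t<\tau}(x_t-\tau),\ \sum_{t:\,p_t>\tau}(\tau-x_t)\Bigr\}.
\]
Let $\tau\in[\tau_{a-1},\tau_a]$ and consider the first sum. If $\tau<\tau_a-\eps$, it ranges over the rounds with action below $a$ and possibly the rounds $(a,0)$. The latter contribute nonpositive terms, so \eqref{eq:binary} at $a-1$ bounds the sum by $\eps T$. If $\tau>\tau_a-\eps$, it ranges over the rounds with action at most $a$, and \eqref{eq:binary} at $a$ bounds it by $2\eps T$. (At the indices $0$ and $m$, \eqref{eq:binary} holds trivially.) The second sum is symmetric, so $\UCal\le8\eps T$.
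\end{proof}

This polytope already differs from both familiar ones for three actions with utilities $\frac13-x$, $0$ and $x-\frac23$. The table $Y(1,0)=0.4$, $Y(2,1)=0.5$, $Y(3,0)=0.1$ has negative external regret and violates \eqref{eq:binary}. The table $Y(2,0)=\frac13$, $Y(3,1)=\frac23$ satisfies \eqref{eq:binary} and has positive swap regret.

\subsection{An irrational exponent with three outcomes}\label{sec:three}

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities with real coefficients.

\begin{theorem}\label{thm:three}
There is an agent with three outcomes, seven actions and rational utilities for which $\cU(u)$ is not semialgebraic.
\end{theorem}

The idea is to make the empirical average spiral outward toward the boundary of a triangle. Each step roughly triples the number of rounds and divides the distance to the boundary by six. A witness shows that no U-calibrated forecasts can do substantially better, so $\log_36$ appears as an exponent in the shape of $\cU(u)$.

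\begin{proof}
The outcomes are the integers modulo $3$. For each outcome $x$ there is a main action $x$, with expected utility $p(x)$ and the single guard
\begin{equation}\label{eq:spiralguard}
p(x)\le\tfrac72p(x-1)-\tfrac32p(x-2).
\end{equation}
A fourth main action $\bot$ has constant utility $\frac25$ and no guards. Take $\kappa=\frac1{20}$. The legal pairs are $(x,x)$ and $(\bot,x)$. Let $Y(\bot)$ be the frequency of $\bot$, and for $0<\sigma\le1$ define
\[
D(Y)=\min_x\bigl(3\beta(x-1)-\beta(x)\bigr),\qquad
\psi(\sigma)=\min\{D(Y):Y\in\cU(u)\text{ legal},\ Y(\bot)\ge\sigma\}.
\]
The second minimum is over a compact set, which is nonempty because uniform forecasts of uniform outcomes induce $\bot$. We claim that
\begin{equation}\label{eq:twosided}
\tfrac1{45}\,6^{-N}\le\psi(3^{-N})\le20\cdot6^{-N}\qquad\text{for all }N\ge2.
\end{equation}
This suffices. If $\cU(u)$ were semialgebraic, so would be $\psi$, by the Tarski--Seidenberg theorem. A semialgebraic function of one variable has a Puiseux expansion, so unless it vanishes near $0$ it is asymptotic to $c\sigma^q$ as $\sigma\to0^+$, with $c\neq0$ and $q$ rational (see \citealp{bcr}). But \eqref{eq:twosided} forces $q=\log_36$.

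\emph{Upper bound.} Let $s_{-1}=s_0=s_1=1$, and let $s_n=\frac72s_{n-1}-\frac32s_{n-2}$ for $n\ge2$. Then $s_n=(3^n+4\cdot2^{-n})/5$ for $n\ge0$, and $s_n\ge2s_{n-1}$ for $n\ge2$. Take the path with nodes $1,\dots,N$ and root $N$, with
\[
v_1=(1,1,1),\qquad v_n=(s_n-s_{n-3})\,e_{n\bmod3}\quad(n\ge2),
\]
where $e_x$ is a unit vector. At node $1$, action $\bot$ leads the other main actions by $\frac1{15}$. For $n\ge2$, the vector $y_n$ has entries $s_n,s_{n-1},s_{n-2}$ at the outcomes $n,n-1,n-2$. Thus action $n\bmod3$ leads the other main actions by at least $\frac1{10}$, and its guard holds with equality.

Subtracting a small $\eps>0$ at each step of the recurrence makes these guards strict and keeps all the leads above $\kappa$. Apply Lemmas~\ref{lem:forest} and~\ref{lem:guards} and let $\eps\to0$. We obtain a legal $Y\in\cU(u)$ with $\beta=y_N/|y_N|$ and $Y(\bot)=3/|y_N|$. Since $3^N/5\le|y_N|\le2\cdot3^N$ and $3s_{N-1}-s_N=4\cdot2^{-N}$, this table has $Y(\bot)\ge3^{-N}$ and $D(Y)\le20\cdot6^{-N}$.

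\emph{Lower bound.} Define the linear functions
\[
f_{n,x}(y)=3^{-n}\bigl(2y(x)-y(x-1)\bigr)+2^{n+1}\bigl(3y(x-1)-y(x)\bigr).
\]
The witness has utilities $-f_{n,x}$ for $0\le n\le N+2$ and all $x$, and one constant action with utility $-\frac25$.

If $a(p)=\bot$, every coordinate of $p$ is at most $\frac25$, and hence at least $\frac15$. Then every $f_{n,x}(p)\ge\frac25$, so the constant action is optimal for the witness. We may take $c_\bot=-\frac25$.

Suppose $a(p)=x$. The only witness actions with positive utility at outcome $x$ are the $-f_{n,x}$ with $n\ge1$. Comparing coefficients gives
\[
f_{n,x}(p)-f_{n-1,x-1}(p)=2(2^n-3^{-n})\bigl(\tfrac72p(x-1)-\tfrac32p(x-2)-p(x)\bigr),
\]
which is nonnegative by \eqref{eq:spiralguard}. So whenever $-f_{n,x}$ is optimal, so is $-f_{n-1,x-1}$, whose utility at $x$ is zero. We may take $c_x=0$.

For a legal $Y\in\cU(u)$, Lemma~\ref{lem:witness} now gives
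\[
\tfrac25Y(\bot)\le\min_xf_{N+2,x}(\beta)\le\tfrac29\,3^{-N}+2^{N+3}D(Y).
\]
If $Y(\bot)\ge3^{-N}$, it follows that $D(Y)\ge6^{-N}/45$.
\end{proof}

\section{Universality}

The spiral runs one linear recurrence along a path. With more outcomes we can force the history to branch, so that one table tests every product of a given set of matrices.

\subsection{An agent that tests all matrix products}

Let $M_1,\dots,M_k$ be nonnegative rational $d\times d$ matrices with row sums in $(0,1]$, and let $g\ne0$ be a nonnegative rational row vector. For a word $w=j_1\cdots j_n$ over $[k]$, write $M_w=M_{j_n}\cdots M_{j_1}$. The empty word gives the identity.

\begin{proposition}\label{prop:machine}
There are an agent $u$ with rational utilities, $2(kd+k+1)$ outcomes and $2k(2+(2k-1)d)$ actions, and an injective rational affine map $z\mapsto Y^z$ from $[-1,1]^d$ to tables, such that
\[
Y^z\in\cU(u)\quad\Longleftrightarrow\quad gM_wz\le0\text{ for every word }w.
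\]
All the tables $Y^z$ have negative external regret.
\end{proposition}

Before the proof, we describe the construction informally. The outcomes are divided into two sides, and the probabilities on each side encode $k$ vectors, called registers. To induce one of the main actions, a forecast must hold essentially one vector $\xi$ on that action's side, with $g\xi\le0$, and scaled copies of all of $M_1\xi,\dots,M_k\xi$ on the other side. It can be built by merging $k$ data sets, one for each $M_j\xi$, whose averages are subject to the same requirement with the sides exchanged. If some product fails the test, there is a witness who would profit by betting on the base rate, but who is always led by the forecasts to bet on the side that does not occur.

\begin{proof}
\emph{The agent.} Each side $b\in\{0,1\}$ has \emph{data} outcomes $(b,j,i)$ for $j\in[k]$ and $i\in[d]$, a \emph{reference} outcome $(b,*)$, and \emph{markers} $(b,j)$ for $j\in[k]$. Put $\delta=1/(4k)$ and $\theta=1/(24(kd+1))$. The registers are the linear maps
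\[
r_{b,j}(y)=\theta^{-1}\bigl(y(b,j,i)-y(b,*)\bigr)_{i\in[d]}\in\R^d,\qquad r_b=(r_{b,1},\dots,r_{b,k}).
\]
The main action $(b,j)$ has utility $1$ at the marker $(b,j)$ and $0$ at all other outcomes. Take $\kappa=\frac18$. The guards of $(b,j)$, read coordinatewise, are
\begin{align}
g\,r_{b,j}(p)&\le0,\label{g1}\\
r_{b,j'}(p)&\le0&&(j'\ne j),\label{g2}\\
\delta M_{j'}\,r_{b,j}(p)&\le r_{1-b,j'}(p)&&(j'\in[k]).\label{g3}
\end{align}
This gives the stated numbers of outcomes and actions. The legal outcomes for $(b,j)$ are those on side $b$.

\emph{The tables.} For $\eta\in[-3,3]^{kd}$, let $E_{b,j}(\eta)$ be the distribution that gives probability $3\theta$ to $(b,*)$, probability $(3+\eta_{j',i})\theta$ to each $(b,j',i)$, and the rest to the marker $(b,j)$. It is affine in $\eta$, its marker has probability at least $\frac34$, and its registers are $r_b=\eta$ and $r_{1-b}=0$.

Arrange the words in a tree, where the children of $w$ are $w1,\dots,wk$. The \emph{type} of $j_1\cdots j_n$ is $(n\bmod2,j_n)$, and the empty word has type $(0,1)$. Fix $\rho>0$ such that $k\rho$ is less than every row sum of every $M_j$, and let $\eps\in[0,1]$. For $w$ of type $(b,j)$ and length $n$, form $\xi_w\in\R^{kd}$ by putting $M_wz$ in block $j$ and zero in the other blocks, and then subtracting $\eps\rho^n$ from every coordinate. Set
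\[
v_w=\delta^n\,E_{b,j}\Bigl(\xi_w-\delta^2\sum_{j',j''\in[k]}\xi_{wj'j''}\Bigr).
\]
This is well defined, since $\|\xi_w\|_\infty\le2$ and $k\delta=\frac14$. We will also use the tree truncated at depth $N$, in which case we set $\xi_w=0$ for longer words. In either tree the nodes at depth $n$ have total mass $4^{-n}$. The register sums over a subtree telescope, and for $w$ of type $(b,j)$ and length $n$ they give
\begin{equation}\label{eq:registers}
r_b(y_w)=\delta^n\xi_w,\qquad r_{1-b}(y_w)=\delta^{n+1}\sum_{j'}\xi_{wj'}.
\end{equation}

Define $Y^z$ from the infinite tree with $\eps=0$: its row $(b,j)$ is $\frac34\sum v_w$, summed over the words of type $(b,j)$, and its other rows are zero. This is a legal table, and it is affine in $z$. To see that the coefficients are rational, let $A=\delta\sum_jM_j$, which has row sums at most $\frac14$. The sum of $\delta^{|w|}M_w$ over the nonempty words of type $(b,j)$ is $\delta M_jA^{1-b}(I-A^2)^{-1}$, and the sum of $\delta^{|w|}$ is likewise a rational geometric series. By \eqref{eq:registers}, the outcome marginal of $Y^z$ satisfies
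\begin{equation}\label{eq:root}
r_{0,1}(\beta)=\tfrac34z,
\end{equation}
so the map is injective.

Under $Y^z$ the agent earns the total probability of all markers. The markers on each side have probability at least $\frac34\cdot\frac14\cdot\frac34=\frac9{64}$. A fixed action earns at most the probability of one marker plus $\kappa/2=\frac1{16}$. Hence the external regret is negative.

\emph{If every word passes, then $Y^z\in\cU(u)$.} Take $\eps>0$ and truncate at depth $N$. Let $w$ have type $(b,j)$ and length $n<N$. By \eqref{eq:registers},
\begin{align*}
r_{b,j}(y_w)&=\delta^n(M_wz-\eps\rho^n\one),\\
r_{b,j'}(y_w)&=-\delta^n\eps\rho^n\one&&(j'\ne j),\\
r_{1-b,j'}(y_w)&=\delta^{n+1}(M_{j'}M_wz-k\eps\rho^{n+1}\one)&&(j'\in[k]).
\end{align*}
Guard \eqref{g1} is strict because $gM_wz\le0<g\one$. Guard \eqref{g2} is clearly strict, and \eqref{g3} is strict because $M_{j'}\one>k\rho\one$. Since $|y_w|\le\frac43\delta^n$, the forecast $p_w$ gives probability at least $\frac9{16}$ to the marker $(b,j)$, and hence at most $\frac7{16}$ to any other. By Lemma~\ref{lem:guards}, $a(p_w)=(b,j)$.

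By Lemma~\ref{lem:forest}, the table of the truncated tree is in $\cU(u)$. Truncation affects only nodes at depth $N-1$ or more, whose total mass is $O(4^{-N})$. So this table tends to $Y^z$ as $N\to\infty$ and $\eps\to0$.

\emph{If some word fails, then $Y^z\notin\cU(u)$.} Suppose $gM_wz>0$ for a word of length $n$, and define
\[
\varphi(\xi)=\max\Bigl\{0,\ \max_{|w'|\le n}\delta^{|w'|}gM_{w'}\xi\Bigr\},\qquad
\Phi_b(y)=\max_j\varphi(r_{b,j}(y)).
\]
The function $\varphi$ is nondecreasing in each coordinate, with $\varphi(0)=0$ and $\varphi(z)>0$. Removing the first letter of a maximizing word shows that
\begin{equation}\label{eq:peel}
g\xi\le0\quad\Longrightarrow\quad\varphi(\xi)\le\max_j\varphi(\delta M_j\xi).
\end{equation}
The witness consists of the finitely many linear functions that appear in $\Phi=\max\{\Phi_0,\Phi_1\}$. If $a(p)=(b,j)$, then
\[
\Phi_b(p)=\varphi(r_{b,j}(p))\le\max_{j'}\varphi(\delta M_{j'}r_{b,j}(p))\le\Phi_{1-b}(p).
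\]
The first step uses \eqref{g2}, the second uses \eqref{g1} and \eqref{eq:peel}, and the third uses \eqref{g3}. The witness therefore has an optimal action that vanishes on side $b$, and Lemma~\ref{lem:witness} applies with all $c_s=0$. Every legal table in $\cU(u)$ thus has $\Phi(\beta)\le0$. By \eqref{eq:root}, the table $Y^z$ has $\Phi(\beta)\ge\frac34\varphi(z)>0$.
\end{proof}

\subsection{Every enumerable convex set is a slice}

Call $C\subseteq[-1,1]^n$ an \emph{enumerable convex set} if some program prints a finite or infinite list of integer vectors $(c_0,\dots,c_n)$ such that $C$ consists of the points $s$ of the cube that satisfy all the inequalities $c_0+\sum_ic_is_i\le0$. Rational polytopes and balls are examples. So is the interval $[-1,c]$ whenever $c\in[-1,1]$ is the limit of a decreasing computable sequence of rationals, even if $c$ is not computable.

\begin{theorem}\label{thm:universal}
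For every $n$ there is an agent $u_n$, with finitely many outcomes and actions and rational utilities, that has the following property. For every enumerable convex set $C\subseteq[-1,1]^n$ there is an injective rational affine map $\iota$ from $[-1,1]^n$ to tables with negative external regret such that
\[
\iota(s)\in\cU(u_n)\quad\Longleftrightarrow\quad s\in C.
\]
The map $\iota$ can be computed from a program for $C$.
\end{theorem}

\begin{proof}
We use the Davis--Putnam--Robinson--Matiyasevich theorem \citep{mat}: for every computably enumerable $S\subseteq\N^q$ there is an integer polynomial $P$ such that $\alpha\in S$ if and only if $P(\alpha,m)=0$ for some tuple $m$ of nonnegative integers. Apply it to the set of triples $(e,c^+,c^-)\in\N\times\N^{n+1}\times\N^{n+1}$ such that program number $e$ eventually prints $c=c^+-c^-$. Collect the variables other than $e$ into $t=(c^+,c^-,m)\in\N^k$, and put
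\[
Q_{e,s}(t)=c_0+\sum_{i=1}^nc_is_i-P(e,t)^2\sum_{i=0}^n(c_i^++c_i^-).
\]
If $P(e,t)\ne0$, then $Q_{e,s}(t)\le0$ for every $s$ in the cube. If $P(e,t)=0$, then $Q_{e,s}(t)\le0$ is an inequality printed by $e$, and every printed inequality arises in this way. So if $e$ is a program for $C$,
\[
s\in C\quad\Longleftrightarrow\quad Q_{e,s}(t)\le0\text{ for all }t\in\N^k.
\]

The degree of $Q_{e,s}$ in $t$ has a bound that does not depend on $e$ or $s$. Identify the polynomials of at most this degree with their coefficient vectors in $\R^d$. Let $M_j$ be the matrix of the substitution $t_j\mapsto t_j+1$. Its entries are nonnegative integers and its diagonal entries are $1$. Let $g$ extract the constant coefficient, and let $z(s)$ be the coefficient vector of $Q_{e,s}$. Then
\[
gM_wz(s)=Q_{e,s}(t),\qquad\text{where $t_j$ is the number of occurrences of $j$ in $w$.}
\]
The map $s\mapsto z(s)$ is affine with integer coefficients. It is injective because the coefficient of the monomial $c_i^+$ is $s_i$ plus a constant.

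Divide the matrices by a constant so that their row sums lie in $(0,1]$. Divide $z(s)$ by an integer, computable from $e$, so that it lies in $[-1,1]^d$ for all $s$ in the cube. No signs change. The matrices and $g$ depend only on $n$, so Proposition~\ref{prop:machine} provides $u_n$, and we take $\iota(s)=Y^{z(s)}$.
\end{proof}

A program that prints the inequality $1\le0$ when a given machine halts shows that membership in $\cU(u_1)$ is undecidable. A different choice of matrices gives an agent of modest size.

\begin{corollary}\label{cor:undecidable}
There is a fixed agent $u$ with $72$ outcomes, $560$ actions and rational utilities such that no algorithm decides whether a given rational table, with negative external regret, belongs to $\cU(u)$.
\end{corollary}

\begin{proof}
\citet[Theorem 2(b)]{rote} gives five fixed rational stochastic $6\times6$ matrices and a fixed rational distribution $\pi$ for which the following problem is undecidable: given a rational $f\in[0,1]^6$, is $\pi M_wf>\frac12$ for some word $w$? Apply Proposition~\ref{prop:machine} with $k=5$, $d=6$, $g=\pi$ and $z=f-\frac12\one$, so that $gM_wz=\pi M_wf-\frac12$.
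\end{proof}

\begin{question}
What is the least number of outcomes for which membership is undecidable? By Theorem~\ref{thm:three}, already at three outcomes it is not governed by any finite system of polynomial inequalities.
\end{question}

\section{Auditing U-calibration from actions}

The preceding results concern exact membership. We finish by showing that the problem remains hard with a constant gap, when the agent is part of the input. A \emph{record} is a sequence of pairs $(a_t,x_t)$, and forecasts $\bp$ \emph{explain} it if $a(p_t)=a_t$ for all $t$.

\begin{theorem}\label{thm:np}
Given an agent $u$ with rational utilities and a record of length $T$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some forecasts with $\UCal(\bp,\bx)=0$ explain the record, and each $a_t$ is the unique best response to $p_t$.
\item[(ii)] All forecasts that explain the record have $\UCal(\bp,\bx)\ge T/19$, and the table of the record is at $\ell_1$ distance at least $1/38$ from $\cU(u)$.
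\end{enumerate}
\end{theorem}

\begin{proof}
For every constant $\alpha>0$, it is NP-hard to distinguish $4$-uniform hypergraphs on $n$ vertices that have a $2$-coloring with no monochromatic edge from those in which every set of more than $\alpha n$ vertices contains an edge (\citealp{holmerin}; see also \citealp{gs}). We use $\alpha=1/400$.

For each vertex $i$ there are two \emph{color} outcomes $(i,+)$ and $(i,-)$, and a \emph{blank} outcome $(i,0)$. Below, $\sigma$ ranges over $\{+,-\}$. Take $\kappa=8/(19n)$. The main action $(i,\sigma)$ has expected utility
\[
\sum_{j\le i}\bigl(2p(j,0)-p(j,+)-p(j,-)\bigr)-p(i,-\sigma)
\]
and the single guard $p(i,0)\le p(i,\sigma)$. One more main action $\star$ has utility zero and the guards
\[
\sum_ip(i,0)\le0.01,\qquad p(i,\sigma)\le\frac2n,\qquad\sum_{i\in e}p(i,\sigma)\le\frac{3.04}n,
\]
for all vertices $i$, signs $\sigma$ and edges $e$. For each $i$ and $\sigma$, the record has ten rounds with action $\star$ and outcome $(i,\sigma)$, and nine rounds with action $(i,\sigma)$ and outcome $(i,0)$. Thus $T=38n$. The legal pairs are those that occur in the record.

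\emph{Suppose $\chi$ is a valid coloring.} Take the path with nodes $0,\dots,n$ and root $n$. Node $0$ carries ten copies of each outcome $(i,\chi_i)$, and node $i\ge1$ carries nine copies of $(i,0)$. The guards of $\star$ hold strictly at node $0$, and the guard of $(i,\chi_i)$ holds strictly at node $i$. Evaluate the utilities at the unnormalized vector $y_i$. The $j$th summand is $8$ for $j\le i$ and $-10$ for $j>i$, and an action with the wrong sign loses a further $10$. Since $|y_i|\le19n$, the intended action leads the other main actions by at least $\kappa$. By Lemma~\ref{lem:guards} it is the unique best response. The two paths for $\chi$ and $-\chi$ together produce exactly the rounds of the record, and Lemma~\ref{lem:forest} gives (i).

\emph{Suppose every set of more than $n/400$ vertices contains an edge.} Let $\mathrm{col}(y)$ be the total mass of $y$ on the color outcomes. Use the witness with
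\[
\Phi(y)=\max\Bigl\{0,\ \sum_i\max\{y(i,+),y(i,-),y(i,0)\}-0.8\,\mathrm{col}(y)\Bigr\}.
\]
Besides the zero action, it has one action for each way of selecting one outcome per vertex, and we may take $B=1$.

If $a(p)=(i,\sigma)$, the guard ensures that the witness has an optimal action that does not select $(i,0)$. This action has utility zero at $(i,0)$.

If $a(p)=\star$, then for each $\sigma$ the set $\{i:p(i,\sigma)>0.76/n\}$ contains no edge, so it has at most $n/400$ elements. Hence
\[
\sum_i\max\{p(i,+),p(i,-),p(i,0)\}\le0.76+2\cdot\frac n{400}\cdot\frac2n+0.01=0.78.
\]
On the other hand $0.8\,\mathrm{col}(p)\ge0.792$, so the zero action is optimal.

Lemma~\ref{lem:witness} therefore applies with all $c_s=0$. Selecting all the blanks shows that the record has $T\Phi(\beta)\ge18n-0.8\cdot20n=T/19$, which gives the bound on $\UCal$. Finally, a table at distance $\eps$ from that of the record has $\Phi(\beta)\ge\frac1{19}-\eps$ and illegal mass at most $\eps$. It can lie in $\cU(u)$ only if $\eps\ge\frac1{38}$.
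\end{proof}

\begin{remark}
In Theorem~\ref{thm:three}, Proposition~\ref{prop:machine} and Theorem~\ref{thm:np}, each excluded table is excluded by one scoring rule that does not depend on the transcript. Since $\Phi$ is convex, Lemma~\ref{lem:witness} also holds for expected tables, with the expected regret of that rule in place of $\UCal$. The three constructions therefore apply equally to the weaker notion of pseudo-U-calibration achieved by the multiclass algorithms of \citet{klst} and \citet{lss}.
\end{remark}

\end{document}
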